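# Sharp convergence rates for the optimal cost in control problems with gradient state constraints on Lipschitz polygons

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear and bilinear finite element approximations of a control problem for the Poisson equation with $L^r$ control cost, $2\le r<\infty$, and the constraint $|\nabla u|\le 1$. The domain is a plane polygon without slits.

If the largest angle $\omega$ exceeds $\pi$, the optimal cost converges on quasi-uniform meshes with order $1-\pi/\omega$. This is more than twice the order known so far. On convex polygons the order is one. Examples show that neither order can be improved.

Both results follow from a two-sided estimate which also covers a range of graded meshes. We further bound the errors in control and state, and we show that one computable linear constraint per reentrant corner restores first order convergence of the cost.

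**Mathematics Subject Classification (2020).** 49M25, 65N15, 65N30.

**Keywords.** gradient state constraints, finite elements, two-sided error estimates, reentrant corners, graded meshes.

## 1. Introduction

Bounds on the gradient of the state serve as a model for limits on stresses or heat fluxes. This article determines how fast the standard finite element discretization of such a control problem converges on a polygon, where the bound competes with the corner singularities of the state equation.

Optimality conditions on smooth domains are due to Casas and Fernández [6]. Wollner [17] showed that the problem remains well posed on nonconvex polygons. On smooth or convex domains, the estimates of Günther and Hinze [11] and of Ortner and Wollner [14] for an $L^r$ control cost, $r>2$, correspond to an order of at most $1-2/r$ for the cost functional. Problems with additional bounds on the control were discretized by mixed elements in [7] and by nonconforming elements in [15]. For $C^1$ elements in one dimension see [5].

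For nonconvex polygons, the best result we know of is [18, Theorem 5.2]. For $r>2$, quasi-uniform meshes and one reentrant angle $\omega$, it bounds the error in the optimal cost by $Ch^{\beta_2}$, where

$$\beta_2=\frac{\beta}{1+\beta}\Big(1-\frac\pi\omega-\varepsilon\Big),\qquad \beta=1-\frac2t-\varepsilon,$$

and $t\in(2,r]$ is limited by the angles of the domain.

We show, for polygons without slits and every $r\in[2,\infty)$, that the correct exponent is $1-\pi/\omega$, with $\omega>\pi$ the largest angle. On the L-shaped domain this replaces an order below $1/12$ by $1/3$. More precisely, each reentrant corner $x_j$ carries a scalar multiplier $\kappa_j$, and on sufficiently fine quasi-uniform meshes

$$c\sum_j|\kappa_j|h^{1-\pi/\omega_j}-Ch\;\le\; J(\bar q,\bar u)-J(\bar q_h,\bar u_h)\;\le\; C\sum_j|\kappa_j|h^{1-\pi/\omega_j}+Ch .$$

On convex polygons the sums are empty, and we obtain order one without a logarithmic factor. Slits ($\omega=2\pi$), which are admitted in [18], are not covered, since the gradient of the optimal state need not vanish at their tip.

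From [14] we take the device of restoring feasibility by scaling. From [18] we take the observation that the discrete constraint controls the singular coefficients. In place of the Moreau–Yosida regularization of [18], we mollify the optimal state on the scale $\sqrt h$. This moves the gradient into the interior of the unit disc wherever the second derivatives are large, and the gain absorbs the pointwise finite element error.

Section 2 introduces the problem and its discretization. In Section 3 we prove the regularity we need and define the multipliers $\kappa_j$. Section 4 collects estimates for the Ritz projection, and Section 5 constructs feasible discrete pairs. The error estimates and the examples are given in Section 6.

## 2. Problem formulation

Let $\Omega\subset\mathbb R^2$ be a bounded, connected Lipschitz polygon with vertices $x_1,\dots,x_n$ and interior angles $\omega_j\in(0,2\pi)\setminus\{\pi\}$. Put $\lambda_j=\pi/\omega_j>1/2$ and $\mathcal C=\{j:\omega_j>\pi\}$. We write $\|\cdot\|_s$ for the norm of $L^s(\Omega)$, $\|\cdot\|=\|\cdot\|_2$, and $s'=s/(s-1)$. The symbol $\simeq$ denotes equivalence up to positive constants.

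Let $2\le r<\infty$, $Q=L^r(\Omega)$, $V=H^1_0(\Omega)$ and $u^d\in L^2(\Omega)$. Denote by $Sq\in V$ the weak solution of $-\Delta u=q$. The problem is

$$\underset{Q\times V}{\text{Minimize}}\ J(q,u)=\frac12\|u-u^d\|^2+\frac1r\|q\|_r^r\quad\text{subject to}\quad u=Sq,\quad |\nabla u|\le1\ \text{a.e.}\tag{2.1}$$

The feasible controls form a closed convex set containing $0$, and the reduced cost is coercive and strictly convex. Hence there is a unique solution $(\bar q,\bar u)$. We set $\bar J=J(\bar q,\bar u)$.

Let $(\rho_j,\theta_j)$ be polar coordinates at $x_j$, and put $\rho=\min_j\rho_j$ and $\Omega_d=\{x\in\Omega:\rho(x)>d\}$. Choose $\ell_0$ such that the discs $B_{\ell_0}(x_j)$ are disjoint and meet $\Omega$ in the sectors $\Sigma_j=\{\rho_j<\ell_0,\ 0<\theta_j<\omega_j\}$. Fix a smooth $\zeta:[0,\infty)\to[0,1]$ with $\zeta=1$ on $[0,1]$ and $\zeta=0$ on $[2,\infty)$. For $j\in\mathcal C$ the singular and dual singular functions are

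$$\phi_j=\zeta(\rho_j/\ell)\rho_j^{\lambda_j}\sin\lambda_j\theta_j,\qquad \phi_j^*=\pi^{-1}\zeta(4\rho_j/\ell_0)\rho_j^{-\lambda_j}\sin\lambda_j\theta_j .$$

The radius $\ell<\ell_0/4$ will be fixed in Section 3.

Choose $t>2$ so close to $2$ that $2/t'<\lambda_j$ for $j\notin\mathcal C$, that $2/t'<2\lambda_j$ and $t\lambda_j<2$ for $j\in\mathcal C$, and that $t\le r$ if $r>2$. For $s\in\{2,t\}$ and $f\in L^s(\Omega)$, the function $v=Sf$ splits uniquely as

$$v=w+\sum_{j\in\mathcal C}\alpha_j(v)\phi_j,\qquad \|w\|_{W^{2,s}}+|\alpha(v)|\le C\|f\|_s,\tag{2.2}$$

see [10, Section 4.4]. The coefficients do not depend on $\ell$. Green's formula gives, as in [3],

$$\alpha_j(v)=(f,\phi_j^*)+(v,\Delta\phi_j^*).\tag{2.3}$$

Here $\phi_j^*\in L^t(\Omega)$ and $\Delta\phi_j^*$ is bounded. If $v$ is Lipschitz, then $\alpha(v)=0$, because $H^2\subset W^{1,s}$ for all finite $s$ while $\phi_j\notin W^{1,s}$ for large $s$. In particular $\bar u\in H^2(\Omega)$.

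We also use the Hardy inequalities

$$\lambda_j\|v/\rho_j\|_{L^2(\Sigma_j)}\le\|\nabla v\|_{L^2(\Sigma_j)},\qquad \|w/\rho^2\|+\|\nabla w/\rho\|\le C\|w\|_{H^2}\tag{2.4}$$

for $v\in V$ and $w\in H^2(\Omega)\cap V$. Both follow from Poincaré's inequality on circular arcs. For the second, note that the two edges at $x_j$ are not parallel and that the derivative of $w$ along each edge vanishes on that edge.

### 2.1. Discretization

Fix grading parameters $\mu_j\in(0,1]$ with $\mu_j>1-\lambda_j$. For $h\in(0,1]$ put

$$h_j=h^{1/\mu_j},\qquad \sigma_j=\rho_j+h_j,\qquad \sigma=\prod_j\sigma_j,\qquad H=h\prod_j\sigma_j^{1-\mu_j}.$$

Let $(\mathcal T_h)$ be a conforming, shape regular family of meshes of triangles or parallelograms such that

$$h_T:=\operatorname{diam}T\simeq H(x)\qquad\text{for all }x\in T\in\mathcal T_h.\tag{2.5}$$

These meshes have $O(h^{-2})$ elements. They are quasi-uniform if all $\mu_j=1$, and in every case they are quasi-uniform on each fixed $\Omega_d$. We have $\sigma\simeq\min_j\sigma_j$ and $H\le C\sigma$, so each $\sigma_j$ is comparable to a constant on each element. For $j\in\mathcal C$ we set

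$$\tau_j=h_j^{1-\lambda_j}=h^{(1-\lambda_j)/\mu_j},\qquad \tau=\max_{j\in\mathcal C}\tau_j,$$

with $\tau=0$ if $\mathcal C=\emptyset$. Note that $h=o(\tau_j)$.

Let $V_h\subset V$ be the space of continuous piecewise linear or bilinear functions. We denote the nodal interpolation by $I_h$ and the Ritz projection by $R_h$, and we put $S_h=R_hS$. As in [12, 18], the control is discretized only implicitly:

$$\underset{Q\times V_h}{\text{Minimize}}\ J(q_h,u_h)\quad\text{subject to}\quad u_h=S_hq_h,\quad |\nabla u_h|\le1\ \text{a.e.}\tag{2.6}$$

Its unique solution is $(\bar q_h,\bar u_h)$, with cost $\bar J_h$. Since $\bar J_h\le J(0,0)$, the controls $\bar q_h$ are bounded in $Q$.

Throughout, $h$ is sufficiently small. Constants may depend on $\Omega$, $r$, $u^d$, the $\mu_j$ and the mesh constants, but not on $h$.

## 3. Regularity and optimality conditions

Let $X=\{v\in V:\Delta v\in Q\}$, normed by $\|\Delta v\|_r$, and define

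$$p=|\bar q|^{r-2}\bar q,\quad F=|\bar q|^{r/2-1}\bar q,\quad g=\bar u-u^d,\quad L(v)=(p,-\Delta v)+(g,v).$$

The Taylor remainder $\Psi(a,b)=\frac1r|a+b|^r-\frac1r|a|^r-|a|^{r-2}ab$ is convex in $b$ and satisfies the familiar elementary relations

$$\Psi(a,b)\simeq(|a|+|b|)^{r-2}b^2\simeq\big||a+b|^{r/2-1}(a+b)-|a|^{r/2-1}a\big|^2.\tag{3.1}$$

For $\mathcal D(f)=\int_\Omega\Psi(\bar q,f)\,dx$ these imply

$$c\|f\|_r^r\le\mathcal D(f)\le C(\|f\|_r^2+\|f\|_r^r),\qquad \mathcal D(f_1+f_2)\le C\big(\mathcal D(f_1)+\mathcal D(f_2)\big).\tag{3.2}$$

For all $(q,u)\in Q\times V$ we have

$$J(q,u)-\bar J=(p,q-\bar q)+(g,u-\bar u)+\tfrac12\|u-\bar u\|^2+\mathcal D(q-\bar q).\tag{3.3}$$

Among feasible pairs, the solution of (2.1) is characterized by

$$L(v)\ge L(\bar u)\qquad\text{for all }v\in X\text{ with }|\nabla v|\le1.\tag{3.4}$$

We treat the edges by reflection. Let $\hat\Omega$ consist of two copies of $\overline\Omega\setminus\{x_1,\dots,x_n\}$ glued along the edges. Every $x\in\hat\Omega$ is the centre of a Euclidean disc of radius $c\rho(x)$, and expressions such as $x+y$ and $B_d(x)$ refer to this disc. States and controls are extended to $\hat\Omega$ as odd functions, and cut-off functions as even ones. The equation $-\Delta Sf=f$ then holds on $\hat\Omega$, so interior estimates apply up to the open edges. In particular $X\subset W^{2,r}_{\rm loc}(\hat\Omega)$.

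Let $k$ be a radial probability density with small support, and let $Av(x)=\int k(y)v(x+y)\,dy$. Away from the vertices, $A$ is symmetric, preserves parity, and commutes with derivatives in each disc. For even $\xi\in C_c^\infty(\hat\Omega)$, the definition of $\Psi$ therefore gives

$$(\xi p,A\bar q-\bar q)=\frac1r(A\xi-\xi,|\bar q|^r)-\int_\Omega\xi(x)\int k(y)\,\Psi\big(\bar q(x),\bar q(x+y)-\bar q(x)\big)\,dy\,dx.\tag{3.5}$$

Fix a probability density $m$ that is the square of a radial function in $C_c^\infty(B_1)$. We write $M_\delta$ for the average with kernel $m_\delta=\delta^{-2}m(\cdot/\delta)$.

The first lemma follows Frehse's idea [9] of testing a fourth order variational inequality with second differences. The kernel is chosen so that the cut-off violates the gradient constraint only to second order.

**Lemma 3.1.** *We have $F\in H^1_{\rm loc}(\hat\Omega)$ and $\rho\nabla F\in L^2(\Omega)$. Moreover, $p\in W^{1,r'}_{\rm loc}(\hat\Omega)$, and $\bar u\in W^{2,s}_{\rm loc}(\hat\Omega)$ for all $s<\infty$.*

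*Proof.* Let $\eta_0\in(0,1/2]$ be a smooth function of $\rho>0$ that equals $\rho$ near $0$ and is constant for $\rho\ge\ell_0/2$. For large $N$ put $\eta=(1-\zeta(N\rho))\eta_0$. Then $|\nabla\eta|+|D^2(\eta^2)|\le C$. In what follows $\delta$ is small depending on $N$, but the constants are independent of both.

Let $A$ have the kernel $k(y)=(2\pi\delta|y|)^{-1}$ on $B_\delta$, and define on $B_\delta$

$$\Gamma(y)=\frac1{2\pi\delta}\int_{|y|}^\delta\frac{\delta-s}{s}\,ds\ge0 .$$

Then $\int\Gamma=\delta^2/12$, $\int\nabla\Gamma=0$ and $|\nabla\Gamma|\le\delta k$. Integration by parts along rays shows that $z=A\bar u-\bar u$ satisfies

$$z(x)=-\int\nabla\Gamma(y)\cdot\nabla\bar u(x+y)\,dy=-\int\Gamma(y)\bar q(x+y)\,dy.$$

Put $a(x)^2=\int k(y)|\nabla\bar u(x+y)-\nabla\bar u(x)|^2dy$. On $\operatorname{supp}\eta$ we obtain

$$|z|\le\delta a,\qquad \|z\|_{L^r}\le C\delta^2,\qquad |\nabla z(x)|\le\delta\int k(y)|\bar q(x+y)-\bar q(x)|\,dy.\tag{3.6}$$

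Vectors $b,b'$ in the unit disc satisfy $|(1-\eta^2)b+\eta^2b'|\le1-\frac14\eta^2|b-b'|^2$. We take $b=\nabla\bar u(x)$ and $b'=\nabla\bar u(x+y)$ and average over $y$. This gives

$$|\nabla(\bar u+\eta^2z)|\le1-\tfrac14\eta^2a^2+2\delta\eta|\nabla\eta|a\le1+C\delta^2 .$$

Testing (3.4) with $(\bar u+\eta^2z)/(1+C\delta^2)$ yields

$$-C\delta^2\le L(\eta^2z)=(\eta^2p,A\bar q-\bar q)-4(p,\eta\nabla\eta\cdot\nabla z)-(p,z\Delta(\eta^2))+(g,\eta^2z).$$

Let $G=\int_\Omega\eta^2\int k(y)|F(x+y)-F(x)|^2\,dy\,dx$. By (3.5) and (3.1), the first term on the right is at most $C\delta^2-cG$. By (3.1) we also have

$$|p(x)|\,|\bar q(x+y)-\bar q(x)|\le C|F(x)|\,|F(x+y)-F(x)|.$$

Thus (3.6) bounds the second term by $C\delta G^{1/2}$ and the last two by $C\delta^2$. It follows that $G\le C\delta^2$.

Since $\int\nabla m_\delta=0$ and $|\nabla m_\delta|\le C\delta^{-1}k$, we get $\|\eta\nabla M_\delta F\|^2\le C\delta^{-2}G\le C$. Letting $\delta\to0$ and then $N\to\infty$ proves the claims on $F$.

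The claim on $p=|F|^{1-2/r}F$ follows from the chain rule and Hölder's inequality. By Sobolev's embedding, $\bar q\in L^s_{\rm loc}(\hat\Omega)$ for all $s<\infty$, which gives the claim on $\bar u$. □

Next we show that the constraint is inactive near the vertices.

**Lemma 3.2.** *We have $|\nabla\bar u(x)|\to0$ as $\rho(x)\to0$.*

*Proof.* Let $U_d=\{d/2<\rho<4d\}$. By Lemma 3.1 and the scaled Sobolev inequality,

$$\|F\|_{L^4(U_d)}\le Cd^{-1/2}\big(\|F\|_{L^2(U_d)}+\|\rho\nabla F\|_{L^2(U_d)}\big)=o(d^{-1/2}).$$

This means $\|\bar q\|_{L^{2r}(U_d)}=o(d^{-1/r})$. The scaled interior estimate on $\hat\Omega$ reads

$$\sup_{d\le\rho\le2d}|\nabla\bar u|\le C\big(d^{-2}\|\bar u\|_{L^2(U_d)}+d^{1-1/r}\|\bar q\|_{L^{2r}(U_d)}\big).$$

Both terms tend to zero, by (2.4) and since $r\ge2$. □

We now fix $\ell$ such that

$$|\nabla\bar u|\le1/4\quad\text{in }\Omega\setminus\Omega_{3\ell}.\tag{3.7}$$

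With $\chi=\sum_{j=1}^n\zeta(\rho_j/\ell)$ we define

$$\kappa_j=L(\phi_j)\quad(j\in\mathcal C),\qquad L_0(v)=\big(\nabla p,\nabla((1-\chi)v)\big)+\big(g,(1-\chi)v\big).\tag{3.8}$$

By Lemma 3.1, $|L_0(v)|\le C\|v\|_{W^{1,r}(\Omega_\ell)}$, and $L_0(v)=L((1-\chi)v)$ for $v\in X$. Unlike $L$, the functional $L_0$ can be applied to finite element functions. The next lemma identifies $\kappa_j$ as the multiplier of the implicit constraint $\alpha_j(u)=0$.

**Lemma 3.3.** *The following statements hold.*

1. *$L(v)=L_0(v)+\kappa\cdot\alpha(v)$ for all $v\in X$.*
2. *$L_0(v)\ge L(\bar u)$ for all $v\in V$ with $|\nabla v|\le1$.*
3. *$\bar u\in W^{2,t}(\Omega)$.*

*Proof.* 1. Let $v=Sf$ with $f\in L^\infty(\Omega)$. By (2.2), the function $z=\chi v-\sum_j\alpha_j(v)\phi_j\in X$ is Lipschitz, and it vanishes in $\Omega_{2\ell}$. By (3.7), $\bar u\pm\epsilon z$ is admissible in (3.4) for small $\epsilon$. Hence $L(z)=0$, that is, $L(\chi v)=\kappa\cdot\alpha(v)$. This identity extends to $X$ by density.

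2. The function $z=(1-\chi)M_\delta v\in X$ is Lipschitz, with $|\nabla z|\le1$ in $\Omega_{2\ell}$. By (3.7), $\bar u+\epsilon(z-\bar u)$ is admissible for small $\epsilon>0$. Thus $L_0(M_\delta v)=L(z)\ge L(\bar u)$, and we let $\delta\to0$.

3. By (2.2) and $\alpha(\bar u)=0$, it suffices to show $\bar q\in L^t(\Omega)$. This is clear if $r>2$. If $r=2$, the first part gives, for $f\in L^2(\Omega)$ and $v=Sf$,

$$(\chi\bar q,f)=(\bar q,2\nabla\chi\cdot\nabla v+v\Delta\chi)-(g,\chi v)+\kappa\cdot\alpha(v).$$

By (2.3) and $\|v\|_{H^1}\le C\|f\|_{t'}$, the right side is bounded by $C\|f\|_{t'}$. So $\chi\bar q\in L^t(\Omega)$, and Lemma 3.1 covers $(1-\chi)\bar q$. □

## 4. Estimates for the Ritz projection

Near the vertices we use Nitsche's method of weighted norms, see [4, Chapter 8]. We include the proof because the range of exponents matters.

**Lemma 4.1.** *Let $W=\prod_j\sigma_j^{\gamma_j}$ with $|\gamma_j|<\lambda_j$. Then $\|W\nabla R_hv\|\le C\|W\nabla v\|$ for all $v\in V$.*

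*Proof.* Let $\psi$ be smooth, concave and nondecreasing, with $\psi(s)=s$ near $0$ and $\psi$ constant for $s\ge\ell_0$. For $K\ge1$ put $\varsigma_j=(\rho_j^2+K^2h_j^2)^{1/2}$ and $\varsigma=\min_j\varsigma_j$. For fixed $K$, the given weight is equivalent to $\prod_j\psi(\varsigma_j)^{\gamma_j}$, which we now call $W$.

This weight is constant outside the sectors and satisfies $|\nabla W|\le|\gamma_j|W/\rho_j$ in $\Sigma_j$. Uniformly in $K$, both $W$ and $\varsigma$ are comparable to constants on each element, and

$$|D^iW|\le CW\varsigma^{-i}\quad(i=1,2),\qquad H/\varsigma\le CK^{-\mu},\qquad\mu=\min_j\mu_j .$$

Let $e=R_hv$, $N=\|\nabla(We)\|$ and $\vartheta=\max_j|\gamma_j|/\lambda_j<1$. By (2.4), $\|e\nabla W\|\le\vartheta N$ and $\|We/\rho\|\le CN$. Hence $\|W\nabla e\|$ and $\|W^{-1}\nabla(W^2e)\|$ are at most $2N$.

For $v_h=I_h(W^2e)$, the usual superapproximation bound (cf. [13]) is

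$$\|\nabla(W^2e-v_h)\|_{L^2(T)}\le Ch_T\big(\|\nabla(W^2)\|_{L^\infty(T)}\|\nabla e\|_{L^2(T)}+\|D^2(W^2)\|_{L^\infty(T)}\|e\|_{L^2(T)}\big).$$

It gives $\|W^{-1}\nabla(W^2e-v_h)\|\le CK^{-\mu}N$. Therefore

$$\begin{aligned}(1-\vartheta^2)N^2&\le N^2-\|e\nabla W\|^2=(\nabla e,\nabla(W^2e))\\&=(\nabla e,\nabla(W^2e-v_h))+(\nabla v,\nabla v_h)\le CK^{-\mu}N^2+C\|W\nabla v\|N .\end{aligned}$$

It remains to fix $K$ large. □

For $j\in\mathcal C$ and every element $T$ we have

$$\|\nabla(\phi_j-I_h\phi_j)\|_{L^2(T)}\le Ch_T\|\sigma_j^{\lambda_j-2}\|_{L^2(T)}.\tag{4.1}$$

Indeed, if $x_j\in T$, the left side is at most $Ch_j^{\lambda_j}$. Otherwise $\rho_j\simeq\sigma_j$ on $T$ and the standard estimate applies.

Fix $\nu$ with $1/2<\nu<\min\{1,\lambda_1,\dots,\lambda_n\}$. From (2.2), (4.1) and $H\le Ch^\nu\sigma_j^{1-\nu}$ we get $\|\nabla(S-S_h)f\|\le Ch^\nu\|f\|$. By duality, for $w\in H^2(\Omega)\cap V$,

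$$\|(S-S_h)f\|\le Ch^{2\nu}\|f\|\le Ch\|f\|,\qquad \|w-R_hw\|\le Ch^{1+\nu}\|w\|_{H^2}.\tag{4.2}$$

**Lemma 4.2.** *For $w\in H^2(\Omega)\cap V$ and $j\in\mathcal C$,*

$$\|H^{-1}\nabla(w-R_hw)\|\le C\|w\|_{H^2},\qquad \|H^{-1}\nabla(\phi_j-R_h\phi_j)\|\le C\tau_j^{-1}.\tag{4.3}$$

*Moreover, there is $\varepsilon>0$ such that for $w\in W^{2,t}(\Omega)\cap V$, a.e. in $\Omega$,*

$$|\nabla R_hw|\le C\sigma^\varepsilon\|w\|_{W^{2,t}},\qquad |\nabla R_h\phi_j|\le C\tau_j^{-1}(H/\sigma)^\varepsilon\le C\tau_j^{-1}.\tag{4.4}$$

*Proof.* Since $0\le1-\mu_j<\lambda_j$, Lemma 4.1 applies for small $\varepsilon>0$ to the weights $H^{-1}$, $H^{-1}\sigma^{-\varepsilon}$ and $H^{-1}(\sigma/H)^\varepsilon$. We also require $\varepsilon<1-2/t$ and $\varepsilon<1-\lambda_j$ for $j\in\mathcal C$.

Apply the lemma to $w-I_hw$ and $\phi_j-I_h\phi_j$. This gives the first part of (4.3). Using (4.1) and $\sigma/H\simeq(\sigma_j/h_j)^{\mu_j}$ in $\Sigma_j$, it also gives

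$$\begin{aligned}\|H^{-1}\sigma^{-\varepsilon}\nabla(w-R_hw)\|&\le C\|\sigma^{-\varepsilon}D^2w\|\le C\|w\|_{W^{2,t}},\\ \|H^{-1}(\sigma/H)^\varepsilon\nabla(\phi_j-R_h\phi_j)\|&\le C\|(\sigma_j/h_j)^{\varepsilon\mu_j}\sigma_j^{\lambda_j-2}\|\le C\tau_j^{-1}.\end{aligned}$$

The last bound implies the second part of (4.3). For (4.4), insert these two bounds into the inverse estimate

$$\|\nabla R_hv\|_{L^\infty(T)}\le Ch_T^{-1}\|\nabla(v-R_hv)\|_{L^2(T)}+Ch_T^{-1}\|\nabla v\|_{L^2(T)} .$$

For $v=w$ the last term is at most $C\sigma^\varepsilon\|w\|_{W^{2,t}}$, because $\nabla w$ is Hölder continuous and vanishes at the vertices. For $v=\phi_j$ it vanishes unless $T\subset\overline\Sigma_j$, and then it is at most $C\sigma_j^{\lambda_j-1}\le C\tau_j^{-1}(H/\sigma)^\varepsilon$. □

Away from the vertices we use the interior estimates of Schatz and Wahlbin [16, Theorems 1.1 and 1.2]. They apply on the reflected mesh, since Galerkin orthogonality persists on $\hat\Omega$: the even part of a test function contributes nothing, and its odd part restricts to an element of $V_h$.

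The estimates read as follows. Given $d_0>0$, there are $c_0,C_0,C>0$ such that for $x\in\Omega_{d_0}$, $C_0h\le d\le c_0$, $v\in V$ Lipschitz on $B_{2d}=B_{2d}(x)$, $e=v-R_hv$ and all $v_h\in V_h$,

$$\|e\|_{L^\infty(B_d)}\le C|\ln h|\,\|v-v_h\|_{L^\infty(B_{2d})}+Cd^{-1}\|e\|_{L^2(B_{2d})},\tag{4.5}$$

$$\begin{aligned}\|\nabla e\|_{L^\infty(B_d)}+d^{-1}\|e\|_{L^\infty(B_d)}\le{}& C\|\nabla(v-v_h)\|_{L^\infty(B_{2d})}+Cd^{-1}\|v-v_h\|_{L^\infty(B_{2d})}\\&+Cd^{-2}\|e\|_{L^2(B_{2d})}.\end{aligned}\tag{4.6}$$

**Lemma 4.3.** *For $f\in Q$ we have $\|(S-S_h)f\|_{W^{1,r}(\Omega_\ell)}\le Ch\|f\|_r$.*

*Proof.* For $v\in V\cap W^{1,s}(\Omega)$, the bound

$$\|R_hv\|_{W^{1,s}(\Omega_\ell)}\le C\|v\|_{W^{1,s}(\Omega)}\tag{4.7}$$

is clear if $s=2$. For $s=\infty$ it follows from (4.6) with fixed $d$ and $v_h=0$. A partition of unity and subtraction of bi-Lipschitz reflections across $\partial\Omega$ give a left inverse $P$ of the extension by zero, bounded from $W^{1,s}(\mathbb R^2)$ to $V\cap W^{1,s}(\Omega)$ for $s=2,\infty$. Since $W^{1,r}(\mathbb R^2)$ is an interpolation space between $W^{1,2}$ and $W^{1,\infty}$ by [8], interpolating $R_hP$ proves (4.7) for $s=r$.

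Write $Sf=v_1+v_2$ with $v_2=\zeta(4\rho/\ell)Sf$. Then $\|v_1\|_{W^{2,r}}+\|\Delta v_2\|\le C\|f\|_r$. The required estimate for $v_1-R_hv_1$ follows from (4.7) applied to $v_1-I_hv_1$. As $v_2=0$ in $\Omega_{\ell/2}$, (4.6) and (4.2) give

$$\|v_2-R_hv_2\|_{W^{1,\infty}(\Omega_\ell)}\le C\|v_2-R_hv_2\|\le Ch\|f\|_r .\qquad\square$$

## 5. Regularization

We mollify the optimal state away from the vertices and set

$$\delta=\sqrt h,\qquad \tilde u=\bar u+(1-\chi)(M_\delta\bar u-\bar u),\qquad \tilde q=-\Delta\tilde u .$$

As $h\to0$, we have $\tilde u\to\bar u$ in $X$ and, by Lemma 3.3, in $W^{2,t}(\Omega)\subset C^1(\overline\Omega)$. In particular $\alpha(\tilde u)=0$. We first estimate the effect on the cost.

**Lemma 5.1.** *We have $\|\tilde u-\bar u\|\le Ch$, $\mathcal D(\tilde q-\bar q)\le Ch$ and $L(\tilde u-\bar u)\le Ch$.*

*Proof.* The function $z=M_\delta\bar u-\bar u$ satisfies $\|z\|_{L^r(\Omega_\ell)}\le C\delta^2$ and $\|\nabla z\|_{L^r(\Omega_\ell)}\le C\delta$. This gives the first claim. Write $\tilde q-\bar q=f_1+f_2$, where

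$$f_1=(1-\chi)(M_\delta\bar q-\bar q),\qquad f_2=2\nabla\chi\cdot\nabla z+z\Delta\chi .$$

Jensen's inequality, (3.1) and Lemma 3.1 give

$$\mathcal D(f_1)\le C\int_{\Omega_\ell}\int m_\delta(y)|F(x+y)-F(x)|^2\,dy\,dx\le C\delta^2.$$

Since $\|f_2\|_r\le C\delta$, the second claim follows from (3.2).

For the third, (3.5) yields $(p,f_1)\le C\delta^2$. Integration by parts and Lemma 3.1 yield

$$(p,f_2)=-(2\nabla p\cdot\nabla\chi+p\Delta\chi,z)\le C\delta^2.$$

The remaining term $(g,\tilde u-\bar u)$ is covered by the first claim. □

The next lemma is the central step. We do not know that $\nabla(\tilde u-R_h\tilde u)$ is uniformly of order $h$, but the violation of the constraint is.

**Lemma 5.2.** *We have $|\nabla R_h\tilde u|\le1/2$ a.e. in $\Omega\setminus\Omega_{3\ell}$ and $|\nabla R_h\tilde u|\le1+Ch$ a.e. in $\Omega_{3\ell}$.*

*Proof.* Let $e=\tilde u-R_h\tilde u$. By (4.4), the first bound holds on $\{\rho\le d_0\}$ for some fixed $d_0>0$. On $\Omega_{d_0}$, (4.6) with a fixed radius gives $|\nabla e|\le Ch^{1-2/t}$. Together with (3.7) and the convergence of $\tilde u$ in $C^1$, this proves the first bound.

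For the second, choose $s<\infty$ with $1/s<\min\{\nu-\frac12,1-\nu\}$. In $\Omega_{2\ell}$ we have $\tilde u=M_\delta\bar u$, so Lemma 3.1 implies there

$$|D^2\tilde u|\le Ch^{-1/s},\qquad |D^3\tilde u|\le Ch^{-1/2-1/s}\le Ch^{-\nu}.$$

By (4.5) with a fixed radius and by (4.2),

$$\|e\|_{L^\infty(\Omega_{5\ell/2})}\le C|\ln h|h^{2-1/s}+Ch^{1+\nu}\le Ch^{1+\nu}.$$

Now apply (4.6) at $x\in\Omega_{3\ell}$ with $d=h^\nu$ and $v_h=I_h\tilde u$. We find

$$|\nabla e(x)|\le Ch\|D^2\tilde u\|_{L^\infty(B_{3d}(x))}+Cd^{-1}h^{1+\nu}\le Ch\big(|D^2\tilde u(x)|+1\big).\tag{5.1}$$

On the other hand,

$$D^2\tilde u(x)=-\int\nabla m_\delta(y)\otimes\big(\nabla\bar u(x+y)-\nabla\tilde u(x)\big)\,dy.$$

Since $m$ is the square of a smooth function, $\int_{\{m_\delta>0\}}|\nabla m_\delta|^2/m_\delta\le C\delta^{-2}$. The Cauchy–Schwarz inequality and $|\nabla\bar u|\le1$ give

$$\delta^2|D^2\tilde u|^2\le C\big(M_\delta(|\nabla\bar u|^2)-|\nabla\tilde u|^2\big)\le2C(1-|\nabla\tilde u|).\tag{5.2}$$

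The first inequality here is the analogue for $M_\delta$ of the reverse local Poincaré inequality for the heat semigroup [2, Section 4.7]. Combining (5.1) and (5.2) with $\delta^2=h$, we conclude

$$|\nabla R_h\tilde u|\le1+h\big(-c|D^2\tilde u|^2+C|D^2\tilde u|+C\big)\le1+Ch .\qquad\square$$

The slack near the corners leaves room to add singular functions.

**Lemma 5.3.** *There are constants $C_1,C$ with the following property. Let $a\in\mathbb R^{\mathcal C}$ with $|a|\le1$, and suppose that $v=\tilde u+\sum_ja_j\phi_j$ satisfies $|\nabla R_hv|\le1$ a.e. in $\Omega\setminus\Omega_{3\ell}$. Then $(q_h,u_h)=(1+C_1h)^{-1}(-\Delta v,R_hv)$ is feasible for (2.6), and*

$$J(q_h,u_h)\le\bar J+\kappa\cdot a+C|a|^2+Ch .$$

*Proof.* As $\phi_j=0$ in $\Omega_{2\ell}$, (4.6) and (4.2) give $|\nabla R_h\phi_j|\le Ch$ in $\Omega_{3\ell}$. Feasibility thus follows from Lemma 5.2. By (4.2), $J(q_h,u_h)\le J(-\Delta v,v)+Ch$. Finally, (3.3) gives

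$$J(-\Delta v,v)-\bar J=L(\tilde u-\bar u)+\kappa\cdot a+\tfrac12\|v-\bar u\|^2+\mathcal D\Big(\tilde q-\bar q-\sum_ja_j\Delta\phi_j\Big).$$

The functions $\Delta\phi_j$ are bounded, so Lemma 5.1 and (3.2) complete the proof. □

## 6. Analysis of the full discretization

We need two facts about feasible discrete pairs. The first removes the loss of $\varepsilon$ in [18, Corollary 5.1] and extends that bound to the meshes (2.5).

**Lemma 6.1.** *Let $(q_h,u_h)$ be feasible for (2.6) with $J(q_h,u_h)\le J(0,0)$. Then $|\alpha_j(Sq_h)|\le C\tau_j$ for all $j\in\mathcal C$.*

*Proof.* Write $Sq_h=w+\sum_i\alpha_i\phi_i$ with $\|w\|_{H^2}\le C$. Let $b=\max_i|\alpha_i|/\tau_i$ be attained at $j$. By (4.3),

$$\|H^{-1}\nabla(Sq_h-u_h)\|\le C(1+b).$$

Consider $U=\{x\in\Omega:\rho_j<Kh_j\}$, where $K\ge1$ and $Kh_j<\ell$. On $U$ we have $H\le CK^{1-\mu_j}h_j$. Using $|\nabla u_h|\le1$ and (2.4), we get

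$$\begin{aligned}cbK^{\lambda_j}h_j&\le\|\alpha_j\nabla\phi_j\|_{L^2(U)}\\&\le\|\nabla u_h\|_{L^2(U)}+\|\nabla w\|_{L^2(U)}+\|\nabla(Sq_h-u_h)\|_{L^2(U)}\\&\le CKh_j+CK^{1-\mu_j}h_j(1+b),\end{aligned}$$

with constants independent of $K$. Since $\lambda_j>1-\mu_j$, a fixed large $K$ gives $b\le C$. □

**Lemma 6.2.** *Under the assumptions of Lemma 6.1,*

$$J(q_h,u_h)-\bar J\ge\kappa\cdot\alpha(Sq_h)+c\big(\|q_h-\bar q\|_r^r+\|u_h-\bar u\|^2\big)-Ch .$$

*Proof.* The linear terms in (3.3) equal $L(Sq_h)-L(\bar u)+(g,u_h-Sq_h)$. By the first part of Lemma 3.3, this is

$$\kappa\cdot\alpha(Sq_h)+\big[L_0(u_h)-L(\bar u)\big]+L_0(Sq_h-u_h)+(g,u_h-Sq_h).$$

The bracket is nonnegative by the second part of that lemma. The last two terms are $O(h)$ by Lemma 4.3 and (4.2). It remains to use (3.2). □

We can now prove the main result.

**Theorem 6.1.** *Let $\Omega$ be a Lipschitz polygon, $2\le r<\infty$ and $u^d\in L^2(\Omega)$. Let the meshes satisfy (2.5) with $\mu_j\in(0,1]$ and $\mu_j>1-\pi/\omega_j$. With $\kappa_j$ from (3.8), put*

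$$E_h=\sum_{j\in\mathcal C}|\kappa_j|\,h^{(1-\pi/\omega_j)/\mu_j}.$$

*Then there are $c,C>0$ such that, for all sufficiently small $h$, the solutions of (2.1) and (2.6) satisfy*

$$cE_h-Ch\le J(\bar q,\bar u)-J(\bar q_h,\bar u_h)\le C(E_h+h).\tag{6.1}$$

*In particular, on quasi-uniform meshes and with $\omega=\max_j\omega_j$,*

$$|J(\bar q,\bar u)-J(\bar q_h,\bar u_h)|\le\begin{cases}Ch^{1-\pi/\omega}&\text{if }\pi<\omega<2\pi,\\ Ch&\text{if }\omega<\pi.\end{cases}$$

*Proof.* Lemmas 6.1 and 6.2 give the upper bound in (6.1).

For the lower bound, take $a_j=-c_1\operatorname{sign}(\kappa_j)\tau_j$, with $\operatorname{sign}0=0$. By (4.4), a fixed small $c_1>0$ ensures $|\nabla R_h\sum_ja_j\phi_j|\le1/2$. In view of Lemma 5.2 we may apply Lemma 5.3, which yields

$$\bar J_h\le\bar J-c_1E_h+C\sum_{\kappa_j\ne0}\tau_j^2+Ch\le\bar J-\tfrac12c_1E_h+Ch$$

for small $h$. □

The same lemmas bound the error in the primal variables by $C(\tau+h)$. We can do better by choosing a comparison function whose singular coefficients are close to those of $S\bar q_h$, so that the terms containing $\kappa$ almost cancel.

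**Theorem 6.2.** *Under the assumptions of Theorem 6.1 and for sufficiently small $h$,*

$$\|\bar q-\bar q_h\|_r^r+\|\bar u-\bar u_h\|^2\le C\big(\tau^{r/(r-1)}+h\big),\qquad \|\bar q-\bar q_h\|\ge cE_h .$$

*In particular, $\|\bar q-\bar q_h\|_r\le Ch^{(1-\pi/\omega)/(r-1)}$ on quasi-uniform meshes if $\pi<\omega<2\pi$.*

*Proof.* Let $D$ denote the left side of the first estimate. Put $\alpha=\alpha(S\bar q_h)$, $\Phi=\sum_j\alpha_j\phi_j$ and $w=S\bar q_h-\tilde u-\Phi$. Then $w$ is the regular part of $S(\bar q_h-\tilde q)$. By (2.2), (3.2) and Lemma 5.1,

$$\|w\|_{H^2}\le C\|\bar q_h-\tilde q\|\le C(D^{1/r}+h^{1/r}).$$

Call an element $T$ critical if $\|\nabla R_h\Phi\|_{L^\infty(T)}>1/2$. By Lemma 6.1 and (4.4), $H/\sigma\ge c$ on such an element, and hence $\rho\le Ch_T$ there. An inverse estimate, (4.3) and (2.4) then give

$$\|\nabla R_hw\|_{L^\infty(T)}\le C\big(\|H^{-1}\nabla(w-R_hw)\|+\|\nabla w/\rho\|\big)\le C\|w\|_{H^2}=:\epsilon .$$

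Set $\vartheta=(1+2\epsilon)^{-1}$ and $v=\tilde u+\vartheta\Phi$. We check that $|\nabla R_hv|\le1$ in $\Omega\setminus\Omega_{3\ell}$. On noncritical elements this follows directly from Lemma 5.2. On critical elements we write

$$R_hv=(1-\vartheta)R_h\tilde u+\vartheta(\bar u_h-R_hw),$$

which gives $|\nabla R_hv|\le\frac12(1-\vartheta)+\vartheta(1+\epsilon)=1$.

Lemma 6.2 and Lemma 5.3 with $a=\vartheta\alpha$ now yield

$$\kappa\cdot\alpha+cD-Ch\le\bar J_h-\bar J\le\vartheta\,\kappa\cdot\alpha+C\tau^2+Ch .$$

Since $1-\vartheta\le2\epsilon$ and $|\alpha|\le C\tau$, we obtain

$$D\le C\tau(D^{1/r}+h^{1/r})+C\tau^2+Ch.$$

Young's inequality and $r'\le2$ prove the upper bound.

For the lower bound we may assume $\kappa\ne0$, so that $h=o(E_h)$. By Lemma 6.2 and (6.1), $-\kappa\cdot\alpha\ge cE_h-Ch$. On the other hand, $|\alpha|=|\alpha(S(\bar q_h-\bar q))|\le C\|\bar q_h-\bar q\|$ by (2.2). □

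Formula (2.3) is mentioned in [18, Remark 2.1] as a possible means of accelerating convergence. It suffices to impose it with the discrete state, which gives a computable condition.

**Corollary 6.1.** *Under the assumptions of Theorem 6.1, let $(q_h^*,u_h^*)$ solve (2.6) with the additional constraints*

$$(q_h,\phi_j^*)+(u_h,\Delta\phi_j^*)=0,\qquad j\in\mathcal C.\tag{6.2}$$

*Then, for sufficiently small $h$,*

$$|J(\bar q,\bar u)-J(q_h^*,u_h^*)|+\|\bar q-q_h^*\|_r^r+\|\bar u-u_h^*\|^2\le Ch .$$

*Proof.* The pair $(0,0)$ remains feasible, so the solution exists, is unique, and satisfies the assumptions of Lemma 6.2. By (2.3) and (4.2), the left side of (6.2) differs from $\alpha_j(Sq_h)$ by at most $Ch\|q_h\|$. Hence $|\alpha(Sq_h^*)|\le Ch$. By Lemma 6.2 it remains to show $J(q_h^*,u_h^*)\le\bar J+Ch$.

For $v=\tilde u+\sum_ja_j\phi_j$, the conditions (6.2) on $(-\Delta v,R_hv)$ form a linear system for $a$. Its matrix is the identity up to $O(h)$, and its right side is $O(h)$. The solution therefore satisfies $|a|\le Ch=o(\tau_j)$ for every $j\in\mathcal C$. By (4.4) and Lemma 5.2, Lemma 5.3 applies, and its scaling preserves (6.2). □

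### 6.1. Sharpness of the convergence rates

If $\kappa\ne0$, then (6.1) states that $\bar J-\bar J_h\simeq E_h$. This occurs on every polygon with a reentrant corner.

**Proposition 6.1.** *Let $\mathcal C\ne\emptyset$ and $2\le r<\infty$. There is a Lipschitz continuous $u^d$ for which all $\kappa_j$ are nonzero. For this $u^d$, we have $\bar J-\bar J_h\simeq\tau$ as $h\to0$ on every mesh family of Section 2.1.*

*Proof.* By (2.3), $\alpha_j(Sf)=(f,p_j)$ with $p_j=\phi_j^*+S\Delta\phi_j^*\in L^t(\Omega)$. The function $p_j$ is harmonic and unbounded only at $x_j$. So the $p_j$ are linearly independent on any disc $B\Subset\Omega$, and there are distinct points $y_i\in B$, $i\in\mathcal C$, with $\det(p_j(y_i))\ne0$. Choose nonzero functions $0\le\psi_i\in C_c^\infty(B)$ with disjoint supports so close to $y_i$ that the matrix of the products $(\psi_i^{r'-1},p_j)$ is invertible.

With $\xi\in C_c^\infty(\Omega)$ equal to $1$ on $B$ and $\gamma>0$, set

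$$p=\gamma\Big((1-\xi)\sum_jp_j+\sum_ib_i\psi_i\Big),\qquad q=|p|^{r'-2}p\in L^r(\Omega)\cap L^t(\Omega).$$

The equations $(q,p_j)=0$ form an invertible linear system for the numbers $|b_i|^{r'-2}b_i$, independent of $\gamma$. For its solution, $u=Sq$ belongs to $W^{2,t}(\Omega)$, and $|\nabla u|\le1$ if $\gamma$ is small.

The function $p_0=p-\gamma\sum_jp_j$ lies in $C_c^\infty(\Omega)$. Take $u^d=u-\Delta p_0$. The functional $L$ associated with $(q,u)$ is then

$$L(v)=(p-p_0,-\Delta v)=\gamma\sum_j\alpha_j(v).$$

It vanishes on all Lipschitz $v\in X$. Thus (3.4) holds, $(q,u)$ is optimal, and $\kappa_j=\gamma$ for all $j\in\mathcal C$. □

The term $Ch$ in the lower bound of (6.1) is also necessary.

**Proposition 6.2.** *Let $2\le r<\infty$. Divide $\Omega=(-\frac12,\frac12)^2$ into squares of side $h$, each cut along its diagonal of slope $-1$. There is $u^d\in L^\infty(\Omega)$ such that $\bar J_h-\bar J\ge ch$ for small $h$.*

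*Proof.* Choose $P\in C_c^\infty(0,\frac12)$ with $0\le P(s)\le s$ and $P(s)=s$ on $[\frac18,\frac14]$, such that $P'$ is the difference of two smooth nonnegative functions with disjoint supports. Put

$$\bar u(y)=\int_{|y|}^\infty\frac{P(s)}s\,ds,\qquad \bar q=-\Delta\bar u=\frac{P'(|y|)}{|y|}.$$

Smooth, nonnegative, compactly supported functions $f$ satisfy $|\nabla f|^2\le Cf$. Therefore $p=|\bar q|^{r-2}\bar q$ lies in $W^{2,\infty}(\Omega)$, and it has compact support.

Let $\psi\ge0$ be a nonzero smooth function supported in $\{\frac18<|y|<\frac14,\ y_1,y_2>0\}$, where $|\nabla\bar u|=1$. Set $\xi=\psi\nabla\bar u$ and $u^d=\bar u-\Delta p-\operatorname{div}\xi$. Then $L(v)=-(\xi,\nabla v)$, so (3.4) holds and $(\bar q,\bar u)$ is optimal. From (3.3) we get

$$\bar J_h-\bar J\ge(p-R_hp,\bar q_h)+\int_\Omega\xi\cdot\nabla(\bar u-\bar u_h)\,dy.$$

The first term is $o(h)$ by (4.2). The integrand of the second equals $\psi(1-\nabla\bar u\cdot\nabla\bar u_h)\ge0$. The integral therefore does not increase if we insert the factor $\epsilon_h$, equal to $1$ on upper triangles and $-1$ on lower ones.

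On each square $Z$ we then replace $\xi$ by its value at the centre $y_Z$. The total error is at most $Ch\|\nabla(\bar u-\bar u_h)\|=o(h)$, since $\bar q_h\to\bar q$ by Theorem 6.2. Taylor expansion with $D^2\bar u\,\xi=0$, and a direct computation for $\bar u_h$, give

$$\int_Z\epsilon_h\,\xi(y_Z)\cdot\nabla\bar u\,dy=O(h^4),\qquad \int_Z\epsilon_h\nabla\bar u_h\,dy=\frac{h^3}2D_Z\begin{pmatrix}1\\1\end{pmatrix}.$$

Here $D_Z$ is the mixed second difference quotient of $\bar u_h$ formed from the four vertices of $Z$. Thus

$$\frac{\bar J_h-\bar J}{h}\ge-\frac12\sum_Zh^2D_Z\,(\xi_1+\xi_2)(y_Z)+o(1).$$

The functions $\bar u_h$ are uniformly Lipschitz and converge in $L^2$, hence uniformly. Summation by parts shows that the right side tends to

$$-\frac12\int_\Omega(\xi_1+\xi_2)\,\partial_1\partial_2\bar u\,dy=\frac12\int_\Omega\psi\,\frac{(y_1+y_2)y_1y_2}{|y|^4}\,dy>0 .\qquad\square$$

**Remark 6.1.** *Consider the L-shaped domain with $\kappa\ne0$. For a grading parameter $\mu\in(1/3,1]$ at the reentrant corner, the cost converges with the exact order $1/(3\mu)$. The customary choice of $\mu$ slightly below $2/3$, as used for control constraints in [1], thus gives an order of only about $1/2$. Orders close to one are reached as $\mu$ decreases to $1/3$.*

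*On quasi-uniform meshes of nonconvex polygons, Theorem 6.2 and Proposition 6.1 show that the order $1-\pi/\omega$ is also sharp for the control when $r=2$. For $r>2$ we do not claim that the rates for the primal variables are optimal.*
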